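# On an APF Test for Poisson Processes with Shift and Scale Parameters and Arbitrary Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the intensity of a Poisson process is a shifted and rescaled copy of a given function $\lambda_0$. With a Bayesian estimator of the parameters, the Cramér–von Mises statistic has a parameter free limit for every integrable $\lambda_0$. This limit takes one of three forms, according to the dimension of the space of directions with finite Fisher information. The maximum likelihood estimator gives the same limit under the single condition that the Fisher matrix is finite. Both results are uniform in the parameters as the expected number of events grows.

## 1. Introduction

For i.i.d. observations, the effect of an estimated parameter on the Cramér–von Mises statistic was described by Darling [6] and Durbin [7]. In a smooth model an efficient estimator replaces the limit process by a projection of it. Darling also noticed that an estimator converging faster than $n^{-1/2}$ can leave the limit unchanged. In regular shift and scale families the limit law does not involve the true parameter, and the test is then called *asymptotically parameter free* (APF).

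For inhomogeneous Poisson processes, APF tests were obtained for a shift parameter in [3] and for a scale parameter in [5]. Dabye, Kutoyants and Tanguep [4] treated both parameters together, using the maximum likelihood estimator (MLE). They take the parameter in a bounded rectangle and require $\lambda_0$ to be strictly positive and twice continuously differentiable, with finite Fisher matrix. They also impose four integral conditions, among them $\int t^2\lambda_0\,dt<\infty$ and $\int t^4|\lambda_0'|\,dt<\infty$. Distribution free tests for more general point process models are given in [11], [1] and [2]. These also concern smooth models: in [2], for instance, the intensity and its logarithm have three derivatives in the parameter.

In this work $\lambda_0$ is only assumed to be integrable. It may vanish on sets of positive measure, be unbounded or nowhere continuous, and have no moments. The MLE need not exist in this generality, so we insert a Bayesian estimator into the statistic of [4]. Theorem 1 finds the limit for every $\lambda_0$. Theorem 2 returns to the test of [4] itself and removes all its conditions except the finiteness of the Fisher matrix, which is needed to write down the limit given there.

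The closest results without regularity conditions are those of Port and Stone [13] and Stone [15] on invariant estimation of a location parameter. They concern the error in the parameter. When $\lambda_0$ is unbounded, an error $o(n^{-1/2})$ in the shift need not give an error $o(n^{-1/2})$ in the mean function, so the test needs another argument. Ours starts from the classical identity of Pitman [12] between posterior and conditional laws (Lemma 2). The related fact that a pivot keeps its law at a posterior draw was used for model checking by Johnson [10]. We define finite information through test functions, following Huber [9] and Ruckdeschel and Rieder [14].

## 2. Statement of the problem and auxiliary results

Let $X_1,\dots,X_n$ be independent Poisson processes on $\mathbb R$ with a common mean function, and put $\hat\Lambda_n=n^{-1}\sum_jX_j$. We are given a Borel function $\lambda_0\ge0$ with
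$$0<m=\int_{\mathbb R}\lambda_0(t)\,dt<\infty ,$$
and we set $\Lambda_0(t)=\int_{-\infty}^t\lambda_0(s)\,ds$. The hypothesis $\mathscr H_0$ states that the mean function is
$$\Lambda_0(\vartheta,t)=\beta\,\Lambda_0\Big(\frac{t-\alpha}{\beta}\Big)\quad\text{for some }\vartheta=(\alpha,\beta)\in\Theta=\mathbb R\times(0,\infty).$$
For $\varepsilon\in(0,1)$, the class $\mathscr K_\varepsilon$ consists of the tests whose rejection probability tends to $\varepsilon$ for every $\vartheta\in\Theta$. Our statistics are obtained by inserting an estimator into
$$\Delta_n(\vartheta)=\frac n{\beta^2}\int_{\mathbb R}\big[\hat\Lambda_n(t)-\Lambda_0(\vartheta,t)\big]^2\,d\Lambda_0(\vartheta,t).$$

Let $t_1,\dots,t_N$ be the events of all $n$ processes. The likelihood is
$$L(\vartheta)=e^{-n\beta m}\prod_{i=1}^N\lambda_0\Big(\frac{t_i-\alpha}\beta\Big).$$
An MLE $\hat\vartheta_n$ is a maximizer of $L$ over $\Theta$. Let $\Pi$ be the probability measure proportional to $L(\vartheta)\,d\alpha\,d\beta/\beta$, and let $\tilde\Lambda_n=\int\Lambda_0(\vartheta,\cdot)\,\Pi(d\vartheta)$ be the Bayesian estimator of the mean function. We denote by $\tilde\vartheta_n$ any estimator such that
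$$\|\Lambda_0(\tilde\vartheta_n,\cdot)-\tilde\Lambda_n\|_\infty\le\inf_{\vartheta\in\Theta}\|\Lambda_0(\vartheta,\cdot)-\tilde\Lambda_n\|_\infty+\frac1n. \tag{1}$$
One may take the first point of a fixed dense sequence in $\Theta$ that satisfies (1). We shall see that under $\mathscr H_0$ both $\Pi$ and $\tilde\Lambda_n$ exist almost surely on $\{N\ge2\}$. Where an estimator is undefined, we give it an arbitrary value in $\Theta$.

From now on $\lambda=\lambda_0$, $\Lambda=\Lambda_0$, $\psi=\sqrt\lambda$ and $f=\lambda/m$. The scalar product and norm of $L^2(d\Lambda)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. We identify $g=(a,b)\in\Theta$ with the map $t\mapsto a+bt$, so that the identity is $e=(0,1)$, and we put
$$\lambda_g=\lambda\circ g^{-1},\qquad\psi_g=\psi\circ g^{-1},\qquad\Lambda_g=b\,\Lambda\circ g^{-1},\qquad f_g=b^{-1}f\circ g^{-1}.$$
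By the convergence of types theorem,
$$\|\Lambda\circ g^{-1}-\Lambda\|_\infty\to0\quad\text{implies}\quad g\to e. \tag{2}$$

**Regular directions.** For $v\in\mathbb R^2$ put $p_v(t)=v_1+v_2t$. Call $v$ *regular* if there is $\sigma_v\in L^2(d\Lambda)$ such that
$$\int\varphi'p_v\,d\Lambda=\langle\varphi,\sigma_v\rangle\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R). \tag{3}$$
The regular vectors form a linear space $\mathcal V$ of dimension $d\in\{0,1,2\}$. The function $\sigma_v$ is unique and linear in $v$. For $v\in\mathcal V$ set
$$s_v=\sigma_v+v_2,\qquad D_v(t)=\int_{-\infty}^ts_v\,d\Lambda .$$
Let $k_v^r$, $r\in\mathbb R$, be the flow of the equation $\dot x=p_v(x)$. Each $k_v^r$ is an affine map with slope $e^{rv_2}$.

**Lemma 1.** *(a) A vector $v\ne0$ is regular if and only if $\lambda$ has a version which is locally absolutely continuous on $\{p_v\ne0\}$ and satisfies $\int_{\{\lambda>0\}}p_v^2\lambda'^2/\lambda\,dt<\infty$. In this case*
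$$s_v=-p_v\lambda'/\lambda,\qquad\sigma_v\neq0,\qquad\langle\sigma_v,1\rangle=0,\qquad\|s_v\|^2=\|\sigma_v\|^2+mv_2^2 .$$

*(b) As $r\to0$, uniformly for $v$ in bounded subsets of $\mathcal V$,*
$$\big\|\psi_{k_v^r}-\psi-\tfrac r2s_v\psi\big\|_2=o(r),\qquad\big\|\Lambda_{k_v^r}-\Lambda-rD_v\big\|_\infty=o(r).$$

**Proof.** (a) Relation (3) says that $p_v\lambda$ has the integrable distributional derivative $-\sigma_v\lambda$. This gives the stated condition and the formula for $s_v$.

Conversely, assume the condition. Since $\lambda'=0$ a.e. on $\{\lambda=0\}$, the derivative of $p_v\lambda$ on $\{p_v\ne0\}$ is $-\sigma\lambda$, where $\sigma=-p_v\lambda'/\lambda-v_2\in L^2(d\Lambda)$. Hence $p_v\lambda$ has limits at $\pm\infty$, and one-sided limits at the zero of $p_v$ if there is one. All these limits vanish, because $\lambda$ is integrable near these points and $1/|p_v|$ is not. Thus $p_v\lambda=-\int_{-\infty}^{\,\cdot}\sigma\,d\Lambda$ on the whole line. This yields (3), $\langle\sigma,1\rangle=0$ and $\sigma\ne0$.

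(b) Differentiate $\sqrt{\lambda+\delta}$ and let $\delta\downarrow0$. By dominated convergence, $\psi$ is locally absolutely continuous on $\{p_v\ne0\}$, with $-p_v\psi'=s_v\psi/2$. The flow preserves each component of this set, so
$$\psi_{k_v^r}-\psi=\frac12\int_0^r(s_v\psi)\circ k_v^{-x}\,dx .$$
Affine changes of variable act continuously on $L^2(dt)$, and the functions $s_v\psi$ lie in a finite-dimensional space. The first estimate follows. By the Cauchy–Schwarz inequality it gives $\|\lambda_{k_v^r}-\lambda-rs_v\lambda\|_1=o(r)$, and hence the second. ∎

Thus $d=2$ means exactly that the Fisher matrix is finite. All three values of $d$ occur, and none of the following examples satisfies the conditions of [4].

| $\lambda_0(t)$ | $d$ |
|---|---|
| $(1+t^2)^{-1}$; $\ e^{-\lvert t\rvert}$; $\ t^{\kappa-1}e^{-t}1_{\{t>0\}}$ with $\kappa>2$ | 2 |
| $t^{\kappa-1}e^{-t}1_{\{t>0\}}$ with $0<\kappa\le2$ (here $s_{(0,1)}=t+1-\kappa$) | 1 |
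| any function with at least two jumps | 0 |

For $\kappa<1$ the likelihood tends to infinity as $\alpha\uparrow\min_it_i$, so there is no MLE.

**Standardization.** Let $\vartheta_0=(\alpha_0,\beta_0)$ be the true value. Put $\tau=n\beta_0$ and $Y_i=(t_i-\alpha_0)/\beta_0$, with the events numbered in random order. Then $N$ is Poisson with mean $\tau m$, and given $N$ the $Y_i$ are i.i.d. with density $f$. We write $Y=(N;Y_1,\dots,Y_N)$. All limits are taken as $\tau\to\infty$. For $h\in L^2(d\Lambda)$ let
$$M(h)=\frac1{\sqrt\tau}\Big(\sum_{i\le N}h(Y_i)-\tau\int h\,d\Lambda\Big),\qquad W_\tau(t)=M\big(1_{(-\infty,t]}\big).$$
We have $\mathbf EM(h)^2=\|h\|^2$, and $\mathbf E\|W_\tau\|_\infty^2\le4m$ by Doob's inequality. By the functional central limit theorem, $W_\tau\Rightarrow W\circ\Lambda$ in the uniform metric, where $W$ is a Wiener process. This holds jointly with $M(h)\Rightarrow\int h\,dW(\Lambda)$ for finitely many $h$. In particular, $W_\tau$ is asymptotically equicontinuous for the totally bounded pseudometric $|\Lambda(t)-\Lambda(s)|$.

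A parameter $\vartheta$ corresponds to $g=\big((\alpha-\alpha_0)/\beta_0,\ \beta/\beta_0\big)$. With $T_g=\sqrt\tau(\Lambda_g-\Lambda)$, we have
$$\sqrt{\frac n{\beta_0}}\big[\hat\Lambda_n-\Lambda_0(\vartheta,\cdot)\big](\alpha_0+\beta_0t)=W_\tau(t)-T_g(t),\qquad\Delta_n(\vartheta)=\frac1{b^2}\int(W_\tau-T_g)^2\,d\Lambda_g. \tag{4}$$
For $N\geq1$ the likelihood, as a function of $g$, is proportional to $\omega(b)\prod_if_g(Y_i)$, where
$$\omega(b)=\big(xe^{1-x}\big)^N\in(0,1],\qquad x=\frac{\tau mb}N .$$
The factor $\omega$ carries the information contained in the number of events. It prevents the model from being invariant under the affine group, so we first leave it out. On $\{N\ge2\}$ let $Q$ be the probability measure proportional to $\prod_if_g(Y_i)\,da\,db/b$. On $\{N<2\}$ let $Q$ be the unit mass at $e$. Let $\mathcal C$ be the $\sigma$-field generated by $N$ and, on $\{N\geq2\}$, by the ratios $z_i=(Y_i-Y_1)/|Y_2-Y_1|$.

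**Lemma 2** (cf. [12])**.** *The measure $Q$ is almost surely well defined. Given $Y$, draw $g$ from $Q$ and put $Y_i'=g^{-1}Y_i$. On $\{N\ge2\}$, the conditional law of $Y'$ given $Y$ equals the conditional law of $Y$ given $\mathcal C$. In particular, $Y'$ has the same law as $Y$.*

**Proof.** Fix $N=k\ge2$ and write $Y_i=y+rz_i$, with $y=Y_1$ and $r=|Y_2-Y_1|$. The density of $(y,r,z)$ is $r^{k-2}\prod_if(y+rz_i)$. Its integral over $(y,r)$ is the density of $z$, which is almost surely finite and positive at the observed $z$.

The sample $Y'$ has the same $z$, with $y'=(y-a)/b$ and $r'=r/b$. Since $da\,db=r^2r'^{-3}dy'dr'$,
$$\prod_if_g(Y_i)\,\frac{da\,db}b=r^{1-k}\,r'^{\,k-2}\prod_if(y'+r'z_i)\,dy'dr' .$$
So this measure has finite positive mass. After normalization it is the conditional law of $(y,r)$ given $z$. ∎

We write $Q[\cdot]$ and $\Pi[\cdot]$ for integrals with respect to $g$. On $\{N\geq2\}$,
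$$\Pi[G]=Q[\omega G]/Q[\omega]. \tag{5}$$
Since $\omega(b)$ and $b\,\omega(b)$ are bounded in $b$, both $\Pi$ and $\tilde\Lambda_n$ exist.

## 3. Main results

Let $e_1,\dots,e_d$ be an orthonormal basis of the space $S=\{s_v:v\in\mathcal V\}\subset L^2(d\Lambda)$. Define
$$V(t)=W(\Lambda(t))-\sum_{j=1}^d\int_{\mathbb R}e_j\,dW(\Lambda)\int_{-\infty}^te_j\,d\Lambda,\qquad\Delta_0=\int_{\mathbb R}V^2\,d\Lambda .$$
The law of $\Delta_0$ depends only on $\lambda_0$. It is that of a nonzero weighted sum of independent $\chi^2_1$ variables, so its distribution function is continuous and strictly increasing on $[0,\infty)$. Hence the equation $\mathbf P(\Delta_0>c_\varepsilon)=\varepsilon$ has a unique solution $c_\varepsilon$.

For $d=2$, $\Delta_0$ is the limit found in [4]. For $d=1$, only one term is subtracted, although two parameters are estimated. For $d=0$, $\Delta_0/m^2$ has the law of $\int_0^1W(s)^2ds$, as for a simple hypothesis.

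**Theorem 1.** *Let $\lambda_0\ge0$ be any function with $0<\int\lambda_0\,dt<\infty$. Under $\mathscr H_0$, along every sequence of pairs $(n,\vartheta_0)$ with $n\beta_0\to\infty$,*
$$\sqrt{\frac n{\beta_0}}\big[\hat\Lambda_n-\Lambda_0(\tilde\vartheta_n,\cdot)\big](\alpha_0+\beta_0\,\cdot)\Longrightarrow V$$
*in the uniform metric, and $\Delta_n(\tilde\vartheta_n)\Rightarrow\Delta_0$. Consequently the test $\tilde\Psi_n=1_{\{\Delta_n(\tilde\vartheta_n)>c_\varepsilon\}}$ belongs to $\mathscr K_\varepsilon$, and*
$$\lim_{R\to\infty}\ \sup_{(n,\vartheta):\ n\beta\ge R}\big|\mathbf E_\vartheta\tilde\Psi_n-\varepsilon\big|=0 .$$

**Proof.** Let $\tilde g=(\tilde a,\tilde b)$ correspond to $\tilde\vartheta_n$. Define $\zeta\in\mathcal V$ by $\langle s_v,s_\zeta\rangle=M(s_v)$ for all $v\in\mathcal V$. Then $s_\zeta=\sum_jM(e_j)e_j$, so $\zeta=O_P(1)$ and $W_\tau-D_\zeta\Rightarrow V$. It is enough to show that
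$$\|T_{\tilde g}-D_\zeta\|_\infty=o_P(1). \tag{6}$$

Indeed, (4) and (6) give the first assertion. Also, (6) gives $\|\Lambda_{\tilde g}-\Lambda\|_\infty=o_P(1)$. Letting $t\to\infty$ we get $\tilde b\to1$, and then $\tilde g\to e$ in probability by (2). Hence $\|\lambda_{\tilde g}-\lambda\|_1=o_P(1)$, and by (4)
$$\Delta_n(\tilde\vartheta_n)=\int(W_\tau-D_\zeta)^2\,d\Lambda+o_P(1)\Longrightarrow\Delta_0. \tag{7}$$
The uniform statement follows because the sequence $(n,\vartheta_0)$ is arbitrary.

To prove (6), take $g$ and $Y'$ as in Lemma 2 and put $w=\sqrt\tau(g-e)$. Let $\bar w$ be the orthogonal projection of $w$ on $\mathcal V$. Quantities computed from $Y'$ are marked with a prime, so $M'$ and $W_\tau'$ have the same laws as $M$ and $W_\tau$. The symbols $o_P$ and $O_P$ refer to the joint law of $(Y,g)$. There are four steps.

- **A.** The vector $w$ is bounded in probability.
- **B.** Only $\bar w$ affects the mean function: $\|T_g-D_{\bar w}\|_\infty=o_P(1)$.
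- **C.** The law of $\bar w$ under $Q$ is asymptotically Gaussian.
- **D.** Its law under $\Pi$ is asymptotically Gaussian with mean $\zeta$, and (6) follows.

**A.** Since $Y_i\le t$ if and only if $Y_i'\le g^{-1}t$, we have the exact identity
$$\sqrt\tau\,(\Lambda\circ g^{-1}-\Lambda)=W_\tau-W_\tau'\circ g^{-1}.$$
Its right side is $O_P(1)$ in the uniform norm, so $g\to e$ in probability by (2). The identity also gives
$$T_g=w_2\,\Lambda\circ g^{-1}+W_\tau-W_\tau'\circ g^{-1}. \tag{8}$$

Let $\varphi\in C_c^\infty$. We have $Y_i=Y_i'+\tau^{-1/2}p_w(Y_i')$. If $|g-e|\le1/2$, Taylor's formula gives
$$\varphi(Y_i)-\varphi(Y_i')=\tau^{-1/2}\varphi'(Y_i')\,p_w(Y_i')+O(|w|^2/\tau).$$
The remainder is uniform in $i$, because the other terms vanish unless $Y_i'$ lies in a fixed compact set. Sum over $i$ and apply the law of large numbers to $Y'$. Since $N\tau^{-3/2}|w|^2=(N/\tau)\,|g-e|\,|w|$, we obtain
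$$M(\varphi)-M'(\varphi)=A_\varphi\cdot w+o_P(1)\,|w|,\qquad A_\varphi=\Big(\int\varphi'\,d\Lambda,\ \int t\varphi'\,d\Lambda\Big). \tag{9}$$
The vectors $A_\varphi$ span $\mathbb R^2$. Otherwise some $v\ne0$ would be regular with $\sigma_v=0$, contrary to Lemma 1. Apply (9) to two functions with linearly independent $A_\varphi$. The left sides are $O_P(1)$, so $w=O_P(1)$.

**B.** In the Hilbert space $L^2(d\Lambda)\times\mathbb R^2$ consider the subspace $\{(\varphi,A_\varphi):\varphi\in C_c^\infty\}$. By (3), its orthogonal complement is $\{(-\sigma_v,v):v\in\mathcal V\}$. Its closure is therefore
$$\Gamma=\{(h,\ell):\ \langle h,\sigma_v\rangle=\ell\cdot v\ \text{ for all }v\in\mathcal V\}.$$
For $(h,\ell)\in\Gamma$ and any $\varphi\in C_c^\infty$, (9) gives
$$|M(h)-M'(h)-\ell\cdot w|\le|M(h-\varphi)|+|M'(h-\varphi)|+|\ell-A_\varphi|\,|w|+o_P(1).$$
Each of the first two terms on the right has second moment $\|h-\varphi\|^2$, for every $\tau$. Taking $(\varphi,A_\varphi)$ arbitrarily close to $(h,\ell)$, we conclude that
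$$M(h)-M'(h)=\ell\cdot w+o_P(1).$$

We use this relation twice. The choice $h=0$, $\ell\perp\mathcal V$ gives $w-\bar w=o_P(1)$. For arbitrary $h$, choose $\ell\in\mathcal V$ representing the linear form $v\mapsto\langle h,\sigma_v\rangle$. This gives
$$M(h)-M'(h)=\langle h,\sigma_{\bar w}\rangle+o_P(1),\qquad h\in L^2(d\Lambda). \tag{10}$$
In particular, for each $t$,
$$W_\tau(t)-W_\tau'(t)=\int_{-\infty}^t\sigma_{\bar w}\,d\Lambda+o_P(1).$$
This holds uniformly in $t$, because all three processes are asymptotically equicontinuous for the pseudometric $|\Lambda(t)-\Lambda(s)|$. For the third one, use the Cauchy–Schwarz inequality and $\bar w=O_P(1)$.

The equicontinuity of $W'_\tau$ and the relation $\|\Lambda\circ g^{-1}-\Lambda\|_\infty=o_P(1)$ also give $\|W_\tau'\circ g^{-1}-W_\tau'\|_\infty=o_P(1)$. Substituting in (8), we get
$$\|T_g-D_{\bar w}\|_\infty=o_P(1). \tag{11}$$

**C.** Define $\eta_\tau\in\mathcal V$ by $\langle\sigma_v,\sigma_{\eta_\tau}\rangle=M(\sigma_v)$ for all $v\in\mathcal V$. By (10),
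$$\bar w=\eta_\tau-\eta_\tau'+o_P(1). \tag{12}$$
The law of $\eta_\tau$ tends to the Gaussian law $\gamma$ on $\mathcal V$ with density proportional to $\exp(-\|\sigma_v\|^2/2)$. If $d=0$, all laws on $\mathcal V$ are the unit mass at $0$.

We show that $\eta_\tau$ is asymptotically independent of $\mathcal C$. The argument is of the kind used to prove Hájek's convolution theorem [8]. Fix $v\in\mathcal V$ and apply the map $k_v^{1/\sqrt\tau}$ to all the $Y_i$. Let $\mathbf P^v$ be the law of the resulting sample. It coincides with the law $\mathbf P$ of $Y$ on $\mathcal C$.

By Lemma 1(b), the family $r\mapsto f_{k_v^r}$ is differentiable in quadratic mean at $0$, with score $s_v-v_2=\sigma_v$. Such a family is locally asymptotically normal [16, Theorem 7.2]. Conditioning on $N$ and using $N/\tau\to m$, we obtain
$$\ln\frac{d\mathbf P^v}{d\mathbf P}=\langle\sigma_v,\sigma_{\eta_\tau}\rangle-\tfrac12\|\sigma_v\|^2+o_P(1).$$
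In particular, $\mathbf P^v$ is contiguous to $\mathbf P$.

For a bounded continuous $\Phi$ put $G_\tau=\mathbf E[\Phi(\eta_\tau)\mid\mathcal C]-\int\Phi\,d\gamma$. Take a subsequence along which $(G_\tau,\eta_\tau)\Rightarrow(G,\eta)$. By Le Cam's third lemma [16, Theorem 6.6],
$$\mathbf E\Big[G\exp\big(\langle\sigma_v,\sigma_\eta\rangle-\tfrac12\|\sigma_v\|^2\big)\Big]=\lim\mathbf E^vG_\tau=\lim\mathbf EG_\tau=0 .$$
This holds for all $v\in\mathcal V$, so $\mathbf E[G\mid\eta]=0$ by uniqueness of Laplace transforms. Therefore
$$\mathbf EG_\tau^2=\mathbf E\Big[G_\tau\Big(\Phi(\eta_\tau)-\int\Phi\,d\gamma\Big)\Big]\longrightarrow\mathbf E\Big[G\Big(\Phi(\eta)-\int\Phi\,d\gamma\Big)\Big]=0 .$$
Every subsequence contains such a subsequence, so $G_\tau\to0$ in probability.

By Lemma 2, this says that $Q[\Phi(\eta_\tau')]\to\int\Phi\,d\gamma$ in probability. Now take a countable convergence determining class of functions $\Phi$ and pass to almost surely convergent subsequences. It follows that the bounded Lipschitz distance between $\gamma$ and the law of $\eta_\tau'$ under $Q$ tends to zero in probability.

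**D.** With $x=\tau mb/N$ we have
$$mw_2-M(1)=N(x-1)/\sqrt\tau. \tag{13}$$
Since $w=O_P(1)$ and $\ln\omega=-N(x-1-\ln x)$, it follows that
$$\omega=\exp\Big(-\frac{(m\bar w_2-M(1))^2}{2m}\Big)+o_P(1).$$
A bounded function of $(Y,g)$ which is $o_P(1)$ has a $Q$-integral which is $o_P(1)$. Hence (12) and step C give, for every bounded Lipschitz $\Phi$ on $\mathcal V$,
$$Q[\omega\,\Phi(\bar w)]=c\int_{\mathcal V}\Phi(v)\exp\Big(-\frac{\|\sigma_{v-\eta_\tau}\|^2}2-\frac{(mv_2-M(1))^2}{2m}\Big)dv+o_P(1),$$
where $c$ is the normalizing constant of $\gamma$. Here we used that the function of $\eta'_\tau$ being integrated has a bound and a Lipschitz constant which do not depend on $\eta_\tau$ or $M(1)$.

Recall that $\|s_v\|^2=\|\sigma_v\|^2+mv_2^2$ and $M(s_v)=M(\sigma_v)+v_2M(1)$. So the exponent equals $-\frac12\|s_{v-\zeta}\|^2$ plus a term which does not depend on $v$ and is $O_P(1)$. Taking $\Phi=1$ gives $1/Q[\omega]=O_P(1)$. Then (5) gives
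$$\Pi[\Phi(\bar w)]=\int\Phi(\zeta+v)\,\gamma_*(dv)+o_P(1), \tag{14}$$
where $\gamma_*$ is the centered Gaussian law on $\mathcal V$ with density proportional to $\exp(-\|s_v\|^2/2)$.

To pass to means we need a moment bound. We have $x-1-\ln x\ge c_0\min\{(x-1)^2,|x-1|\}$ for some $c_0>0$. Hence $N(x-1)^2\omega$ is bounded by an absolute constant, and (13) gives $\sup_b\omega w_2^2=O_P(1)$. By (8),
$$\|T_g\|_\infty\le m|w_2|+\|W_\tau\|_\infty+\|W_\tau'\|_\infty .$$
Moreover $\mathbf E\,Q[\|W_\tau'\|_\infty^2]\le4m$ by Lemma 2. It follows from (5) that
$$\Pi\big[\|T_g\|_\infty^2\big]=O_P(1). \tag{15}$$

For a bounded function $u$ let $\chi_K(u)=u\min(1,K/\|u\|_\infty)$. This map is bounded and 2-Lipschitz, and $\|u-\chi_K(u)\|_\infty\le\|u\|_\infty^2/K$. For fixed $K$, in the uniform norm,
$$\Pi[\chi_K(T_g)]=\Pi[\chi_K(D_{\bar w})]+o_P(1)=\int\chi_K(D_{\zeta+v})\,\gamma_*(dv)+o_P(1).$$
The first equality follows from (11) and $\Pi\le Q/Q[\omega]$. The second is (14), applied to the coordinates of $\chi_K(D_v)$ in the finite-dimensional space $\{D_v:v\in\mathcal V\}$.

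By (15), removing $\chi_K$ from the first and last expressions changes them by $O_P(1)/K$, where the $O_P(1)$ term does not depend on $K$. Letting $K\to\infty$, we obtain
$$\|\Pi[T_g]-D_\zeta\|_\infty=o_P(1).$$

Finally, put $g^*=k_\zeta^{1/\sqrt\tau}$. By Lemma 1(b), $\|T_{g^*}-D_\zeta\|_\infty=o_P(1)$. In the standardized variables, (1) gives
$$\|T_{\tilde g}-\Pi[T_g]\|_\infty\le\|T_{g^*}-\Pi[T_g]\|_\infty+\tau^{-1/2}=o_P(1).$$
This proves (6) and the theorem. ∎

We now turn to the test of [4].

**Theorem 2.** *Suppose that $\lambda_0$ is locally absolutely continuous and*
$$\int_{\{\lambda_0>0\}}(1+t^2)\frac{\lambda_0'(t)^2}{\lambda_0(t)}\,dt<\infty .$$
*Then, under $\mathscr H_0$ and as $n\beta_0\to\infty$, the MLE over the whole half-plane $\Theta$ exists with probability tending to one, and*
$$\sqrt{n/\beta_0}\,(\hat\vartheta_n-\vartheta_0)=\zeta+o_P(1),\qquad\Delta_n(\hat\vartheta_n)=\Delta_n(\tilde\vartheta_n)+o_P(1).$$
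*All assertions of Theorem 1 hold with $\hat\vartheta_n$ in place of $\tilde\vartheta_n$.*

If $\vartheta_0$ is a fixed point of an open rectangle, the maximizers over the rectangle and over $\Theta$ therefore coincide with probability tending to one. So Theorem 2 contains the main theorem of [4].

**Proof.** Put $\rho(t)=\sqrt{1+t^2}$. By Lemma 1, $d=2$, $\|\rho\psi'\|_2<\infty$ and $s_v\psi=-2p_v\psi'$. Let $U_\delta=\{g:|g-e|\le\delta\}$. Put $\xi_g=\psi_g/\psi-1$ on $\{\psi>0\}$ and $H(g)=\|\psi_g-\psi\|_2$. A direct calculation shows that the likelihood ratio $Z(g)=L(\vartheta)/L(\vartheta_0)$ satisfies
$$\ln Z(g)=2\sqrt\tau M(\xi_g)-\tau H(g)^2-2\sum_i\big[\xi_g-\ln(1+\xi_g)\big](Y_i). \tag{16}$$
Each term of the last sum is nonnegative. We first prove a maximal inequality. We then study $Z$ at distance $O(\tau^{-1/2})$ from $e$, in a fixed neighborhood of $e$, and outside that neighborhood.

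**A.** For locally absolutely continuous $\varphi$ and $\delta\le1/4$,
$$\Big\|\sup_{g\in U_\delta}|\varphi\circ g^{-1}-\varphi|\Big\|_2\le8\delta\,\|\rho\varphi'\|_2. \tag{17}$$
Indeed, $g^{-1}t$ lies in the interval $I_t=\{s:|s-t|\le2\delta\rho(t)\}$, and $\rho(t)\le2\rho(s)$ for $s\in I_t$. By the Cauchy–Schwarz inequality, the square of the supremum at $t$ is at most $8\delta\int_{I_t}\rho\varphi'^2ds$. The set $\{t:s\in I_t\}$ has measure at most $8\delta\rho(s)$, so Fubini's theorem gives (17).

We use the bracketing inequality [17, Theorem 2.14.2]. Let $\mathcal F$ be a class with envelope $F^*$ and $L^2(d\Lambda)$-bracketing numbers $N_{[\,]}(x)$. Then
$$\mathbf E\sup_{h\in\mathcal F}|M(h)|\le C\int_0^{\|F^*\|}\sqrt{1+\ln N_{[\,]}(x)}\,dx. \tag{18}$$
In [17] this is stated for the empirical process $\mathbb G_k$ of $k$ i.i.d. observations. It carries over by conditioning on $N$, because $M(h)=\sqrt{N/\tau}\,\mathbb G_N(h)+M(1)\int hf\,dt$.

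For $g_0\in U_{1/4}$ we have $|g_0^{-1}g-e|\le2|g-g_0|$. Hence (17) gives, for $x\le1/8$,
$$\Big\|\sup_{|g-g_0|\le x}|\xi_g-\xi_{g_0}|\Big\|\le Cx. \tag{19}$$
So the class $\{\xi_g:g\in U_\delta\}$ has an envelope of norm at most $C\delta$, and $N_{[\,]}(x)\le(1+C\delta/x)^2$. By (18),
$$\mathbf E\sup_{g\in U_\delta}|M(\xi_g)|\le C\delta,\qquad\delta\le1/4. \tag{20}$$

**B.** Fix $K$ and write $g_w=e+w/\sqrt\tau$. Set
$$E_\tau(\varphi)=\Big\|\sup_{|w|\le K}\big|\sqrt\tau(\varphi\circ g_w^{-1}-\varphi)+p_w\varphi'\big|\Big\|_2 .$$
This is a seminorm in $\varphi$. For large $\tau$ it is at most $9K\|\rho\varphi'\|_2$ by (17), and it tends to zero for $\varphi\in C_c^\infty$. Since $\psi\in L^2(dt)$, a smooth cutoff at a large scale followed by mollification gives $\varphi\in C_c^\infty$ with $\|\rho(\psi-\varphi)'\|_2$ arbitrarily small. Therefore $E_\tau(\psi)\to0$.

Consequently, uniformly in $|w|\le K$,
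$$\tau H(g_w)^2\to\tfrac14\|s_w\|^2,\qquad\|T_{g_w}-D_w\|_\infty\to0. \tag{21}$$
Also, the functions $R_w=\sqrt\tau\,\xi_{g_w}-s_w/2$, $|w|\le K$, have an envelope $R^*$ with $\|R^*\|\to0$. By (19), their bracketing numbers are at most $(1+C_K/x)^2$. So (18) gives $\sup_w|M(R_w)|=o_P(1)$.

Further, $\tau^{-1}\sum_iR^*(Y_i)^2$ has mean $\|R^*\|^2\to0$. Square integrability of $s_v$ gives $\max_i|s_v(Y_i)|=o_P(\sqrt\tau)$ for each $v$. Together with the law of large numbers, these facts give, uniformly in $|w|\le K$,
$$\max_i|\xi_{g_w}(Y_i)|=o_P(1),\qquad\sum_i\xi_{g_w}(Y_i)^2=\tfrac14\|s_w\|^2+o_P(1).$$
Substitution in (16) yields
$$\sup_{|w|\le K}\Big|\ln Z(g_w)-M(s_w)+\tfrac12\|s_w\|^2\Big|=o_P(1). \tag{22}$$

**C.** Since $s_v\neq0$ for $v\ne0$, (21) provides $\delta\in(0,1/4]$ and $c>0$ such that $H(g)\ge c|g-e|$ on $U_\delta$. On the part of $U_\delta$ where $2^j\le\sqrt\tau|g-e|\le2^{j+1}$, (16) gives
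$$\ln Z(g)\le2\sqrt\tau M(\xi_g)-c^24^j .$$
By (20) and Markov's inequality, for large $j$ the supremum of $\ln Z$ over this set exceeds $-1$ with probability at most $C2^{-j}$. Summing over $j$, we get for large $K$ and all $\tau$
$$\mathbf P\Big(\sup\big\{\ln Z(g):g\in U_\delta,\ \sqrt\tau|g-e|\ge K\big\}>-1\Big)\le C/K. \tag{23}$$

**D.** It remains to show that
$$\sup_{g\notin U_\delta}Z(g)=o_P(1). \tag{24}$$
We have $Z(g)=\frac{\omega(b)}{\omega(1)}\prod_i\frac{f_g(Y_i)}{f(Y_i)}$. Here $1/\omega(1)=O_P(1)$, and $\omega(b)\le3\tau mb/N$ for $N\ge1$. So it suffices to prove, for an i.i.d. sample of size $k\to\infty$ from $f$, that
$$\sup_{g\notin U_\delta}\ b\prod_{i\le k}\frac{f_g(Y_i)}{f(Y_i)}\longrightarrow0\quad\text{in probability}. \tag{25}$$

Let $F=\Lambda/m$ and $\nu=\inf_{g\notin U_{\delta/2}}\|F\circ g^{-1}-F\|_\infty$. By (2), $0<\nu\le1$. Put
$$f^*=\sup_{u\in U_{\delta_1}}f_u,\qquad f^*_g=b^{-1}f^*\circ g^{-1},\qquad q=\int f^*\,dt .$$
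By (17), $q\to1$ as $\delta_1\to0$. Choose $\delta_1\leq 1/4$ so small that $q-1\le\nu^2/4$ and $U_{\delta/2}U_{\delta_1}\subset U_\delta$.

Suppose that $g\notin U_\delta$ and $g'=(a',b')\in gU_{\delta_1}^{-1}$. Then $g'\notin U_{\delta/2}$, $f_g\le f^*_{g'}$ and $b\le2b'$. The measure $da'\,db'/b'^2$ is left invariant, so its value on $gU_{\delta_1}^{-1}$ does not depend on $g$. Averaging over this set, we bound the supremum in (25) by $CJ_k$, where
$$J_k=\int_{g\notin U_{\delta/2}}\prod_{i\le k}\frac{f^*_g(Y_i)}{f(Y_i)}\,\frac{da\,db}b .$$

Let $B_k$ be the event that the empirical distribution function of $Y_3,\dots,Y_k$ is within $\nu/4$ of $F$ in the uniform norm. Then $\mathbf P(B_k)\to1$. The distribution function with density $f_g^*/q$ is within $q-1\le\nu/4$ of $F\circ g^{-1}$. On $B_k$, for $g\notin U_{\delta/2}$, it is therefore at distance at least $\nu/2$ from the empirical one.

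For $l$ i.i.d. observations, the Dvoretzky–Kiefer–Wolfowitz–Massart inequality bounds the probability of a uniform deviation of at least $x$ by $2e^{-2lx^2}$. Applying it to the density $f^*_g/q$, we obtain
$$\mathbf E\Big[1_{B_k}\prod_{i=3}^k\frac{f_g^*(Y_i)}{f(Y_i)}\Big]\le2q^{k-2}e^{-(k-2)\nu^2/2}\le2e^{-(k-2)\nu^2/4}.$$
For the first two factors, the change of variables $y_i=(Y_i-a)/b$, $i=1,2$, gives
$$\int f_g^*(Y_1)f_g^*(Y_2)\,\frac{da\,db}b\le\frac{q^2}{|Y_1-Y_2|}.$$
Hence, almost surely,
$$\mathbf E[1_{B_k}J_k\mid Y_1,Y_2]\le\frac{2q^2e^{-(k-2)\nu^2/4}}{|Y_1-Y_2|\,f(Y_1)f(Y_2)}\longrightarrow0 .$$
This proves (25), and so (24).

The function $Z$ is continuous and $Z(e)=1$. By (24), its maximum is attained with probability tending to one. By (23), the maximizer $\hat g$ satisfies $\hat w=\sqrt\tau(\hat g-e)=O_P(1)$. The quadratic function $M(s_w)-\frac12\|s_w\|^2$ equals $\frac12\|s_\zeta\|^2-\frac12\|s_{w-\zeta}\|^2$, so (22) gives $\hat w=\zeta+o_P(1)$. This is the stated expansion, since $\hat w=\sqrt{n/\beta_0}\,(\hat\vartheta_n-\vartheta_0)$.

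By (21), relation (6) holds for $\hat g$. Then (7) holds for $\hat\vartheta_n$, and the remaining assertions follow as in Theorem 1. ∎

Whatever $\lambda_0$ is, the test detects alternatives at distance $n^{-1/2}$ in every direction outside $S$.

**Corollary.** *Let $\lambda_0$ be as in Theorem 1 and let $h\in L^2(d\Lambda)$. Suppose that the true intensity is $\lambda_0(s)\big(1+h(s)/(2\sqrt{n\beta_0})\big)^2$, where $s=(t-\alpha_0)/\beta_0$. Let $h^\perp$ be the component of $h$ orthogonal to $S$. Then the power of $\tilde\Psi_n$ tends to*
$$\mathbf P\big(\|V+\mu\|^2>c_\varepsilon\big),\qquad\mu(t)=\int_{-\infty}^th^\perp\,d\Lambda .$$
*This limit exceeds $\varepsilon$ if and only if $h\notin S$.*

**Proof.** Expanding the logarithm as in (16) shows that the log-likelihood ratio is $M(h)-\frac12\|h\|^2+o_P(1)$. The alternatives are therefore contiguous, and the expansion in (7) remains valid under them. By Le Cam's third lemma, $W_\tau-D_\zeta\Rightarrow V+\mu$.

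If $h\in S$, then $\mu=0$. Otherwise $\mu\ne0$ in $L^2(d\Lambda)$. In an orthonormal eigenbasis of the covariance operator of $V$, we have $\|V+\mu\|^2=\sum_j(V_j+\mu_j)^2$ with independent centered Gaussian $V_j$. Each term is stochastically at least as large as $V_j^2$. A term with $\mu_j\ne0$ strictly increases the probability of exceeding $c_\varepsilon$. ∎

Two questions are left open here. One is to describe the functions $\lambda_0$ with $d<2$ for which the MLE exists and can replace $\tilde\vartheta_n$ in Theorem 1. The other is the rate at which the size of the test approaches $\varepsilon$.
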